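\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cross}{\mathrm{cross}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Balanced Explainable $k$-Means and $k$-Medians Clustering\\ Has a Polynomial Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering is explainable if its $k$ clusters are the leaves of an axis-aligned threshold tree. Dasgupta, Frost, Moshkovitz, and Rashtchian showed that this requirement costs a factor of $O(k)$ for $k$-medians and $O(k^2)$ for $k$-means. Later work reduced these factors to $O(\log k)$ and $O(k\log\log k)$. Which of these guarantees survive when the cluster sizes are constrained, as in balanced or capacitated clustering? We show that the improved ones do not. We construct a data set on which a balanced clustering and a threshold tree each have nearly optimal cost, while every balanced threshold tree loses a factor of $\Omega(k^{1/9})$ for $k$-medians and $\Omega(k^{10/9})$ for $k$-means. The original guarantees do survive: any clustering can be efficiently converted into a threshold tree with exactly the same cluster sizes, losing $2k-1$ for $k$-medians and $(2k-1)^2$ for $k$-means. Size constraints therefore raise the price of explainability for $k$-medians from $\Theta(\log k)$ to $k^{\Theta(1)}$. For two clusters we find the exact price, which is $3$ for medians and $5$ for means.
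\end{abstract}

\section{Introduction}

A threshold tree assigns a point to a cluster by comparing one feature at a time with a threshold, so every assignment comes with a short justification. Dasgupta, Frost, Moshkovitz, and Rashtchian~\cite{DFMR} asked how much the $k$-medians or $k$-means cost must grow if the clusters have to be the leaves of such a tree. This ratio, the \emph{price of explainability}, is now well understood. It is $(1+o(1))\ln k$ for $k$-medians and nearly linear in $k$ for $k$-means~\cite{GPSY}.

Many uses of clustering also restrict the sizes of the clusters. Customers are divided among teams of equal capacity, records among machines, and survey respondents into groups large enough to be anonymous. Trees seem well suited to such constraints, because a threshold can be slid until the right number of points lies on each side. This is how $k$-d trees are built. It is tempting to expect that a good explainable clustering can be rebalanced in the same way at little cost.

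We show that this is false. Sliding a threshold moves the points that are nearest to it \emph{in one feature}. In the other features, these points may be far from the cluster that needed them. Both children then inherit an imbalance, which their own cuts must repair. On some data sets this cascade grows exponentially with the depth, no matter which features the tree chooses.

\subsection{Our contributions}

Table~\ref{tab:results} compares our bounds with those known without size constraints.

\medskip\noindent{\bf Approximation lower bounds.}
Our main result (Theorem~\ref{thm:lb}) is a data set with $k^{O(1)}$ points in $O(\log k)$ dimensions on which balance alone and explainability alone each cost a factor of $1+o(1)$. Together they cost $\Omega(k^{1/9})$ for $k$-medians and $\Omega(k^{10/9})$ for $k$-means. Both bounds exceed, by a polynomial factor, the best \emph{upper} bounds for unconstrained trees. The same result holds for the constraint that all sizes lie within a fixed factor $1\pm\epsilon$ of the average.

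\medskip\noindent{\bf New algorithms.}
We give a deterministic algorithm that turns any clustering into a threshold tree with the same cluster sizes (Theorem~\ref{thm:ub}). It loses $2k-1$ for $k$-medians and $(2k-1)^2$ for $k$-means. Hence the bounds of~\cite{DFMR} extend to every constraint on cluster sizes, and in this generality they cannot be improved to polylogarithmic and near-linear bounds, respectively. Our upper and lower bounds for general $k$ do not have the same exponent. For $k=2$ we obtain matching bounds (Theorems~\ref{thm:two-ub} and~\ref{thm:two-lb}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|cc|cc|}
\hline
& \multicolumn{2}{c|}{\textbf{$k$-medians}} & \multicolumn{2}{c|}{\textbf{$k$-means}}\\
& $k=2$ & $k>2$ & $k=2$ & $k>2$\\
\hline
No constraint~\cite{DFMR,EMN,GJPS,GPSY} & $2$ & $(1+o(1))\ln k$ & $3$ & $\Omega(k)$, $O(k\log\log k)$\\
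\hline
\textbf{Balanced: upper bound} & $3$ & $2k-1$ & $5$ & $(2k-1)^2$\\
\textbf{Balanced: lower bound} & $3-\frac2d$ & $\Omega(k^{1/9})$ & $5-\frac4d$ & $\Omega(k^{10/9})$\\
\hline
\end{tabular}
\caption{Worst-case ratio between the best threshold tree and the best clustering, when both obey the same size constraint. Here $d$ is the dimension. The last two rows are new.}
\label{tab:results}
\end{table}

\subsection{Related work}

The Iterative Mistake Minimization (IMM) algorithm of~\cite{DFMR} loses at most $2k-1$ for $k$-medians and $O(k^2)$ for $k$-means. That paper also proves an $\Omega(\log k)$ lower bound and proposes combining threshold trees with other clustering constraints. Its bounds were improved in~\cite{CH,EMN,GJPS,LM,MS21,MS23}. Gupta, Pittu, Svensson, and Yuan~\cite{GPSY} prove upper bounds of $1+\sum_{j<k}1/j$ for $k$-medians and $O(k\log\log k)$ for $k$-means. The best lower bounds are $(1-o(1))\ln k$~\cite{GPSY} and $\Omega(k)$~\cite{EMN,GJPS}. None of these results controls the sizes of the leaves.

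Size constraints have a long history in clustering without trees~\cite{BBD,MF}. Axis-aligned cuts at quantiles underlie $k$-d trees~\cite{Bentley} and the Mondrian anonymization method~\cite{LDR}. They have also been proposed as a fast substitute for optimal transport~\cite{NIO}. Shati, Cohen, and McIlraith~\cite{SCM} use SAT solvers to find clustering trees under pairwise constraints. We know of no earlier analysis of the price of explainability under size constraints.

Our upper bounds borrow several ideas. Inverted pairs, which~\cite{DFMR} uses for two clusters, take the place of mistakes. Dividing the error of a cut by the number of centers on its smaller side follows Esfandiari, Mirrokni, and Narayanan~\cite{EMN}, as does weighting features by squared gaps for $2$-means. The lower bound for $k=2$ adapts an example of~\cite{DFMR}. The new parts are the control of the cascade in Lemma~\ref{lem:cross} and the construction behind Theorem~\ref{thm:lb}.

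\section{Preliminaries}

Let $\cX\subseteq\R^d$ be a set of $n$ points. For $z\in\{1,2\}$, the cost of a partition $C=(C^1,\dots,C^k)$ of $\cX$ is
\[
\cost_z(C)=\sum_{j=1}^k\ \min_{\bmu\in\R^d}\ \sum_{\bx\in C^j}\|\bx-\bmu\|_z^z .
\]
This is the $k$-medians cost for $z=1$ and the $k$-means cost for $z=2$. We write $opt$ for an optimal $k$-clustering with no constraint. A clustering is \emph{$\epsilon$-balanced} if every cluster has between $(1-\epsilon)n/k$ and $(1+\epsilon)n/k$ points, and \emph{balanced} if this holds with $\epsilon=0$. Two points $\bp,\bq$ in one cluster together contribute at least $2^{1-z}\|\bp-\bq\|_z^z$ to the cost.

\subsection{Clustering using threshold trees of prescribed sizes}

Each internal node of a \emph{threshold tree} $T$ holds a feature $i$ and a threshold $\theta$. It sends the points with $x_i\le\theta$ to its left child and the others to its right child. We write $\cX_u$ for the points that reach node $u$, and $\cost_z(T)$ for the cost of the partition into leaves.

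We assume \emph{general position}: no two points share a value in any feature. A node can then send any prescribed number of its points to the left. We describe our examples as multisets, together with a rule that breaks ties in each feature. Any such rule is realized by an arbitrarily small perturbation. The partitions induced by trees depend only on the resulting orders, and the cost of each partition is continuous in the points. We therefore compute costs at the unperturbed positions.

\section{Motivating Examples}\label{sec:examples}

{\bf General position is needed.}
For $d\ge2$, consider the $2d$ points $\pm(\one-\be^i)$ from~\cite{DFMR}, where $\be^i$ is a standard basis vector and $\one$ is the all-ones vector. Every nontrivial cut has $d-1$ points on one side and $d+1$ on the other. Thus, when ties are present, a balanced tree need not exist.

\paragraph{One repair can force two more.}
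Place $N-1$ points at $(0,0)$, $N+1$ points at $(1,0)$, and $N$ points at each of $(0,1)$ and $(1,1)$. Reassigning one point gives a balanced $4$-clustering. Now suppose that a balanced tree first cuts on $x_1$, and that among the points with $x_1=1$ the lowest lies at $(1,1)$. This point is sent left. The left child has a surplus at the top and the right child has a surplus at the bottom, so both must move another point. Here the tree could avoid the problem by starting with $x_2$. A lower bound has to close every such escape, and it has to keep the cascade growing for many levels.

\section{Two Clusters Using a Single Quantile Cut}

\subsection{Theoretical guarantees for $k=2$}

At most $2d$ threshold cuts produce two given cluster sizes, so the best one can be found by trying them all.

\begin{theorem}\label{thm:two-ub}
For every $2$-clustering $C$, some threshold cut with the same cluster sizes has $2$-medians cost at most $3\cdot\cost_1(C)$, and some such cut has $2$-means cost at most $5\cdot\cost_2(C)$.
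\end{theorem}

\begin{proof}
The first statement is the case $k=2$ of Theorem~\ref{thm:ub}. For the second, let $\bmu^1,\bmu^2$ be the means of $C^1,C^2$. If they coincide, any cut works. Otherwise, reflect and scale so that $\mu^1_i\le\mu^2_i$ for all $i$ and the weights $w_i=(\mu^2_i-\mu^1_i)^2$ sum to one. For features with $w_i>0$, define
\[
y_i(\bx)=\frac{x_i-\mu^1_i}{\mu^2_i-\mu^1_i}\ \text{ if }\bx\in C^1,\qquad
y_i(\bx)=\frac{\mu^2_i-x_i}{\mu^2_i-\mu^1_i}\ \text{ if }\bx\in C^2,\qquad
\bar y(\bx)=\sum_i w_iy_i(\bx).
\]
A point costs at least $\sum_iw_iy_i^2$ in $C$. Moving it to the other center adds exactly $1-2\bar y$.

Let cut $i$ assign the $|C^1|$ lowest points in feature $i$ to $\bmu^1$ and the rest to $\bmu^2$, and let $M_i$ be the set of points that change center. This set splits into pairs $\bp\in C^1$, $\bq\in C^2$ with $p_i>q_i$, and each pair has $y_i(\bp)+y_i(\bq)\ge1$. Hence $\sum_{\bx\in M_i}(4y_i(\bx)-2)\ge0$, and cut $i$ adds at most $\sum_{\bx\in M_i}(4y_i(\bx)-1-2\bar y(\bx))$ to the cost.

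Choose cut $i$ with probability $w_i$. Fix a point $\bx$, and let $I=\{i:\bx\in M_i\}$ and $W=\sum_{i\in I}w_i$. Then
\begin{align*}
4\sum_iw_iy_i^2-\sum_{i\in I}w_i(4y_i-1-2\bar y)
&=\sum_{i\in I}w_i\big((2y_i-1)^2+2Wy_i\big)+\sum_{i\notin I}w_i\big(4y_i^2+2Wy_i\big)\\
&\ge W\Big(W-\frac{W^2}{4}\Big)-(1-W)\frac{W^2}{4}=\frac{3W^2}{4}\ge0 .
\end{align*}
Summing over $\bx$ shows that the expected added cost is at most $4\cdot\cost_2(C)$.
\end{proof}

\subsection{Lower bounds for $k=2$}

\begin{theorem}\label{thm:two-lb}
For $d\ge2$, the supremum over data sets in $\R^d$ of the ratio between the best balanced cut and the best balanced $2$-clustering is at least $3-2/d$ for $2$-medians and at least $5-4/d$ for $2$-means.
\end{theorem}

\begin{proof}
Take the points $\pm(\one-\be^i)$ and $N$ copies of each of $\pm\one$. Grouping by sign is balanced and costs at most $2d$. Break the tie in feature $i$ so that $\one-\be^i$ is lower than its negative. The balanced cut on feature $i$ then exchanges these two points. As $N\to\infty$, the centers of its two sides tend to $\pm\one$. Its cost therefore tends to $(2d-2)+2(2d-1)=6d-4$ for $2$-medians, and to $(2d-2)+2(4d-3)=10d-8$ for $2$-means.
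\end{proof}

\section{Balanced threshold trees with $k>2$ leaves}

\subsection{Our algorithm}

The input is a reference clustering $C=(C^1,\dots,C^k)$ with nonempty clusters and optimal centers $\bmu^1,\dots,\bmu^k$. Let $\sigma(\bx)$ be the index of the cluster containing $\bx$. This need not be the index of its nearest center.

For each feature $i$, sort $[k]$ by the values $\mu^j_i$, breaking ties arbitrarily. A \emph{split} is a pair $(i,A)$, where $A$ is a nonempty proper prefix of this order. A pair of points $(\bp,\bq)$ is \emph{inverted} for $(i,A)$ if $\sigma(\bp)\in A$, $\sigma(\bq)\notin A$, and $p_i>q_i$. For $J\subseteq[k]$, let $t(J,i,A)$ be the largest number of disjoint inverted pairs within $\bigcup_{j\in J}C^j$, and let
\[
\phi(J,A)=\min\big(|J\cap A|,\ |J\setminus A|\big).
\]
Each node $u$ receives a set of indices $J_u$, and the root receives $[k]$. The node is processed as follows.
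\begin{enumerate}
\item If $J_u=\{j\}$, then $u$ becomes the leaf for cluster $j$.
\item Otherwise, among the splits with $\phi(J_u,A)\ge1$, choose one that minimizes $t(J_u,i,A)/\phi(J_u,A)$. Denote the numerator by $t_u$ and the denominator by $\phi_u$.
\item Give the indices $J_u\cap A$ to the left child and $J_u\setminus A$ to the right child. Set the threshold on feature $i$ so that exactly $\sum_{j\in J_u\cap A}|C^j|$ points of $\cX_u$ go left, and recurse.
\end{enumerate}
By induction $|\cX_u|=\sum_{j\in J_u}|C^j|$, so leaf $j$ has exactly $|C^j|$ points. There are $d(k-1)$ splits and each value of $t$ is the size of a maximum bipartite matching, so the running time is polynomial.

\subsection{Approximation guarantee for the algorithm}

\begin{theorem}\label{thm:ub}
For every $k\ge2$ and $z\in\{1,2\}$, the tree $T$ has the same cluster sizes as $C$ and satisfies
\[
\cost_z(T)\le(2k-1)^z\cdot\cost_z(C).
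\]
\end{theorem}

\subsubsection{Proof Overview and the Two Main Lemmas}

Let $\tau(\bx)$ be the index of the leaf containing $\bx$. For $A\subseteq[k]$, let $\cross(A)$ be the number of points for which exactly one of $\sigma(\bx),\tau(\bx)$ lies in $A$. An inverted pair at node $u$ can displace a point in every leaf below $u$. The first lemma shows that its effect on $\cross(A)$ is still limited by the smaller side of $J_u$. The second lemma charges inverted pairs to the reference cost.

\begin{lemma}\label{lem:cross}
For every $A\subseteq[k]$, we have $\cross(A)\le2\sum_u t_u\,\phi(J_u,A)$, where $u$ ranges over the internal nodes.
\end{lemma}

The \emph{gap} of a split $(i,A)$ is the interval from $\max_{j\in A}\mu^j_i$ to $\min_{j\notin A}\mu^j_i$. Let $\gamma_{i,A}$ be its length, and let $\lambda_{i,A}(\bx)$ be the length of the part of the gap that lies between $x_i$ and $\mu_i^{\sigma(\bx)}$.

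\begin{lemma}\label{lem:charge}
For every split $(i,A)$, we have $\gamma_{i,A}^z\sum_ut_u\,\phi(J_u,A)\le2^{z-1}(k-1)\sum_{\bx\in\cX}\lambda_{i,A}(\bx)^z$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
In feature $i$, the distance between two centers is the total length of the at most $k-1$ gaps between them. Using Cauchy--Schwarz when $z=2$, and then the two lemmas,
\[
\sum_{\bx}\|\bmu^{\sigma(\bx)}-\bmu^{\tau(\bx)}\|_z^z
\le(k-1)^{z-1}\sum_{(i,A)}\gamma_{i,A}^z\,\cross(A)
\le(2k-2)^z\sum_{\bx}\sum_{(i,A)}\lambda_{i,A}(\bx)^z .
\]
The gaps of one feature have disjoint interiors, so $\sum_A\lambda_{i,A}(\bx)^z\le|x_i-\mu_i^{\sigma(\bx)}|^z$. The right-hand side is thus at most $(2k-2)^z\cost_z(C)$. Minkowski's inequality gives
\[
\cost_z(T)^{1/z}\le\Big(\sum_{\bx}\|\bx-\bmu^{\tau(\bx)}\|_z^z\Big)^{1/z}\le\big(1+(2k-2)\big)\,\cost_z(C)^{1/z}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:cross}}

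Because sizes are preserved, the following two counts agree:
\[
D_u=|\{\bx:\tau(\bx)\in J_u,\ \sigma(\bx)\notin J_u\}|=|\{\bx:\sigma(\bx)\in J_u,\ \tau(\bx)\notin J_u\}| .
\]
Let $v,v'$ be the children of $u$, in either order. Suppose that $\alpha$ points of $\cX_v$ have $\sigma(\bx)\in J_{v'}$ and $\beta$ points of $\cX_{v'}$ have $\sigma(\bx)\in J_v$. The two formulas for $D_v$ give $D_v\le D_u+\alpha$ and $D_v\le D_u+\beta$. Any point of the first kind and any point of the second kind form an inverted pair for the split at $u$. Hence $\min(\alpha,\beta)\le t_u$, and
\begin{equation}\label{eq:D}
D_v\le D_u+t_u .
\end{equation}

Call $\sigma(\bx)$ and $\tau(\bx)$ the \emph{ends} of $\bx$. For $P\in\{A,[k]\setminus A\}$, let $Y(u,P)$ count the points that have one end in $J_u\cap P$ and the other end outside $J_u\cap P$. Let $Z_u=2\sum_vt_v\,\phi(J_v,A)$, summed over the internal nodes of the subtree rooted at $u$. We prove by induction that
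\begin{equation}\label{eq:Y}
Y(u,P)\le2D_u\,|J_u\cap P|+Z_u .
\end{equation}
At a leaf, this follows from the definition of $D_u$. At an internal node, first suppose that $|J_u\cap P|=\phi(J_u,A)$. Every point counted at $u$ is counted at one of its children $v,v'$. By induction and~\eqref{eq:D},
\[
Y(u,P)\le Y(v,P)+Y(v',P)\le2(D_u+t_u)\,|J_u\cap P|+Z_v+Z_{v'}=2D_u\,|J_u\cap P|+Z_u .
\]
Otherwise, the complement $P'$ of $P$ is covered by this case, and $|J_u\cap P|\ge|J_u\cap P'|+1$. A point with both ends in $J_u$ is counted by $Y(u,P)$ if and only if it is counted by $Y(u,P')$. Exactly $2D_u$ points have just one end in $J_u$. Hence $Y(u,P)\le Y(u,P')+2D_u$, and~\eqref{eq:Y} follows. At the root, $D_u=0$ and $Y(u,A)=\cross(A)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:charge}}

Write $\gamma$ and $\lambda$ for $\gamma_{i,A}$ and $\lambda_{i,A}$. If $(\bp,\bq)$ is inverted, then every value in the gap is at most $p_i$ or at least $q_i$. Thus $\lambda(\bp)+\lambda(\bq)\ge\gamma$, and summing over disjoint pairs gives
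\[
\gamma^z\,t(J_u,i,A)\le2^{z-1}\sum_{\bx:\ \sigma(\bx)\in J_u}\lambda(\bx)^z .
\]
The choice of the split at $u$ ensures that $t_u\,\phi(J_u,A)\le\phi_u\,t(J_u,i,A)$. Therefore
\[
\gamma^z\sum_ut_u\,\phi(J_u,A)\le2^{z-1}\sum_{\bx}\lambda(\bx)^z\sum_{u:\ \sigma(\bx)\in J_u}\phi_u .
\]
On the path from the root to leaf $\sigma(\bx)$, node $u$ discards at least $\phi_u$ indices. So the last sum is at most $k-1$. \qed

\subsection{Approximation lower bound}

We now state the main result, which shows that a polynomial loss cannot be avoided.

\begin{theorem}\label{thm:lb}
Fix $\epsilon\in[0,1)$. For every sufficiently large $k$ there is a data set in general position, with $n=k^{O(1)}$ points in $O(\log k)$ dimensions, that has the following properties.
\begin{enumerate}
\item Some $\epsilon$-balanced $k$-clustering has cost $(1+o(1))\cdot\cost_z(opt)$ for both $z=1$ and $z=2$.
\item Some threshold tree with $k$ leaves has cost $(1+o(1))\cdot\cost_z(opt)$ for both $z=1$ and $z=2$.
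\item Every threshold tree $T$ with $k$ leaves, each containing at most $(1+\epsilon)n/k$ points, satisfies
\[
\cost_1(T)\ge\Omega(k^{1/9})\cdot\cost_1(opt)\qquad\text{and}\qquad\cost_2(T)\ge\Omega(k^{10/9})\cdot\cost_2(opt).
\]
\end{enumerate}
\end{theorem}

The data set has a heavy cluster at every vertex of $\{0,1\}^d$, so a good tree must use every feature on the way to every vertex. The construction treats all features alike, which makes their order irrelevant. Chains of further clusters along $2d$ edges of the cube force the first cuts to create a subcube with a deficit at its bottom corner and a surplus at its top corner. These chains are very cheap under squared distances, and this accounts for the extra factor of about $k$ for $k$-means.

From then on, the tie-breaking orders decide which points cross each cut. We arrange that the crossing points come alternately from all over the subcube and mostly from its top corner. The left child keeps the whole deficit. Because of the alternation, the right child also receives an imbalance, and this later turns into new deficits of the original form. The total grows by a factor of at least $13/12$ per level, while the number of vertices doubles per level. This gives the exponent $\log_2(13/12)>1/9$. The full proof is in Appendix~\ref{app:lb}.

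\section{Conclusion}

Under size constraints, the price of explainability is between $\Omega(k^{1/9})$ and $2k-1$ for $k$-medians, and between $\Omega(k^{10/9})$ and $(2k-1)^2$ for $k$-means. We have not determined the exponents. Our lower bound follows only a small family of paths in the tree, and we do not expect $1/9$ to be optimal.

Two other questions seem natural. Theorem~\ref{thm:lb} imposes the same size constraint on the tree and on the clustering it is compared with. Does the price for $k$-medians become polylogarithmic if the tree alone may violate the constraint by a constant factor? Our data set also has logarithmic dimension. Can the same cascade be forced in the plane?

\appendix

\section{Lower Bound: Balanced Threshold Trees}\label{app:lb}

The proof of Theorem~\ref{thm:lb} has five steps.
\begin{enumerate}
\item Section~\ref{app:data} builds a data set with $K$ clusters of $N$ points each and finds its optimal cost.
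\item Section~\ref{app:leaves} shows that a cheap balanced tree has one leaf for each of these clusters.
\item Section~\ref{app:state} describes the imbalance at a node by two numbers, and shows that they evolve by a rule that does not depend on the chosen feature.
\item Section~\ref{app:growth} shows that this rule misplaces exponentially many points.
\item Section~\ref{app:final} extends the bound to all $k$ and $\epsilon$.
\end{enumerate}

\subsection{The data set}\label{app:data}

Let $d\ge4$, $M=2^d$, and $G=5^{d+2}6^{d-2}$. Define a nondecreasing integer sequence by $U(0)=0$ and
\begin{equation}\label{eq:U}
U(1+12p+t)=6\cdot5^d\cdot\big(6^{12}/8\big)^p\cdot36^{\lfloor t/2\rfloor}\qquad\text{for }p\ge0\text{ and }0\le t<12 .
\end{equation}
Let $N=160\cdot8^dG+10\big(G+d(G+5^dU(d))\big)$. Note that $N=2^{O(d)}$.

\paragraph{Sites and points.}
For $i\in[d]$, \emph{lower edge $i$} is the segment from $\zero$ to $\be^i$, and \emph{upper edge $i$} is the segment from $\one-\be^i$ to $\one$. Divide each of these $2d$ edges into $M$ equal pieces. The \emph{sites} are the vertices of $\{0,1\}^d$ and the division points. There are $K=2^d+2d(M-1)$ sites.

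Put $G$ points, called \emph{stragglers}, at the midpoint of each piece. On lower edge $i$, they are \emph{owned} by the endpoint of their piece with larger $x_i$. On upper edge $i$, they are owned by the endpoint with smaller $x_i$. Each site owns either $0$ or $G$ stragglers. Put $N$ or $N-G$ points at the site, respectively. The \emph{cluster} of a site consists of the points at the site and the stragglers it owns, so it has exactly $N$ points.

\paragraph{Marked points.}
For each feature $\ell$, we designate some of the points at the vertices as \emph{$\ell$-marked}. No point is marked twice. Let $|\bc|$ denote the number of ones in a vertex $\bc$. The $\ell$-marked points form the following groups.
\begin{itemize}
\item There are $U(d)$ \emph{rounds}. Each contains $5^{|\bc|}$ points from every vertex $\bc$ with $c_\ell=1$.
\item For $0\le b<d$, \emph{block $b$} contains $G$ points from every vertex with $c_\ell=1$ and exactly $b$ zeros.
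\item The \emph{reserve} contains $G$ points from every vertex with $c_\ell=0$.
\end{itemize}
This marks at most $d(G+5^dU(d))\le N/10$ points at each vertex, so there are enough points.

\paragraph{Breaking ties.}
In feature $\ell$, points with equal values are ordered by the following rules. All remaining ties are broken arbitrarily.
\begin{enumerate}
\item[(T1)] Among the points with $x_\ell=1$, the $\ell$-marked ones are lowest. From low to high, they appear one whole round or block at a time. The blocks appear in order, and exactly $U(b)$ rounds precede block $b$.
\item[(T2)] Among the points with $x_\ell=0$, the reserve is highest. Within it, points at vertices with fewer ones are higher.
\item[(T3)] Stragglers on lower edge $\ell$ are lower than the tied stragglers on upper edge $\ell$.
\item[(T4)] Number the unmarked points at each site $1,2,\dots$. Among tied unmarked points at sites, smaller numbers are lower.
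\end{enumerate}

There are $2dMG$ stragglers, each at distance $1/(2M)$ from its nearest sites. Define
\[
c^*_z=\frac{2dMG}{(2M)^z},\qquad\text{so that}\qquad c^*_1=dG\quad\text{and}\quad c^*_2=\frac{dG}{2^{d+1}} .
\]

\begin{claim}\label{clm:opt}
Some balanced $K$-clustering and some threshold tree with $K$ leaves each cost at most $c^*_z$ for both values of $z$. Every clustering with at most $K$ clusters costs at least $(1-o(1))c^*_z$ as $d\to\infty$.
\end{claim}

\begin{proof}
The clusters of the sites are balanced and cost at most $c^*_z$. For the tree, group the points by the vector $(\lfloor Mx_1\rfloor,\dots,\lfloor Mx_d\rfloor)$. This puts each straggler with the lower endpoint of its piece, so it gives $K$ groups of total cost at most $c^*_z$. Any family of two or more groups can be divided, without breaking a group, by a threshold just below a multiple of $1/M$. Hence the groups are the leaves of a threshold tree.

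Now take a clustering of cost at most $c^*_z$ with at most $K$ centers. Each site holds at least $N/2$ points, so it has a center within distance $\rho=(2c^*_z/N)^{1/z}$. We have $(2M\rho)^z=4dMG/N=o(1)$. Sites are at least $1/M$ apart, so for large $d$ these $K$ centers are distinct and there are no others. Every straggler is then at distance at least $1/(2M)-\rho$ from every center, and the cost is at least $(1-2M\rho)^zc^*_z$.
\end{proof}

\subsection{The clusters created by a balanced tree}\label{app:leaves}

Through Section~\ref{app:growth}, let $T$ be a threshold tree with $K$ leaves of $N$ points each. Our goal is to prove that
\begin{equation}\label{eq:goal}
\cost_z(T)\ge\Omega\big(G\,(13/12)^d\big).
\end{equation}
We may therefore assume that $\cost_z(T)<2^dG$.

\begin{claim}\label{clm:leaves}
There is a bijection between leaves and sites such that each leaf has at least $0.9N$ points at its site. If a node cuts on feature $\ell$, and $\bc$ and $\bc'$ are the sites of leaves in its left and right subtrees respectively, then $c_\ell<c'_\ell$.
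\end{claim}

\begin{proof}
In a leaf, take a maximal family of disjoint pairs of points at different positions. The unpaired points share one position. Each pair costs at least $1/(8M^2)$, so $N/20$ pairs would cost at least $N/(160M^2)\ge2^dG$. Hence at least $0.9N$ points share a position, which must be a site. A site holds at most $N$ points, so different leaves have different sites. This gives the bijection.

The leaves of $\bc$ and $\bc'$ each contain at least $0.8N$ unmarked points at their site. All of the former are lower in feature $\ell$ than all of the latter, so $c_\ell\le c'_\ell$. One of the former has number at least $0.8N$, and one of the latter has number at most $0.2N+1$. By (T4), they cannot be tied.
\end{proof}

Let $S_u$ be the set of sites of the leaves below a node $u$, so that $|\cX_u|=N|S_u|$. A point is an \emph{error} if it differs by $1$, in some feature, from the site of its leaf. Let $\err(u)$ be the number of errors in $\cX_u$. A leaf has at most $0.1N$ errors, and we can pair them with distinct points at its site. Consequently, for every node $u$,
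\begin{equation}\label{eq:err}
\cost_z(T)\ge\err(u)/2 .
\end{equation}

\subsection{The threshold tree}\label{app:state}

Let $i$ be the feature at the root. Follow right children until reaching a node $v$ that cuts on a feature $j\ne i$. Such a node exists, because cuts on feature $i$ send all sites with $c_i=1$ to the right. Let $u_0$ be the left child of $v$. The features $i$ and $j$ are fixed from now on.

We call a node $u$ \emph{regular} if there is a subcube $Q\subseteq\{0,1\}^d$, on which $x_i=1$ and $x_j=0$, with the following properties. Here $F$ denotes the set of free features of $Q$.
\begin{enumerate}
\item[(R1)] We have $S_u=Q\cup A\cup B$, where $A$ and $B$ are sets of non-vertex sites on lower edge $i$ and upper edge $j$, respectively. All sites in $S_u$ agree on every feature outside $F\cup\{i,j\}$.
\item[(R2)] The points of $\cX_u$ with $x_i<1$ lie on lower edge $i$, and there are at least $N|A|$ of them. The points of $\cX_u$ with $x_j>0$ lie on upper edge $j$, and there are at least $N|B|$ of them.
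\item[(R3)] For each $\ell\in F$, the $\ell$-marked points in $\cX_u$ are exactly the $\ell$-marked points at the vertices of $Q$.
\end{enumerate}
We write $h=|F|$, and we let $a$ and $b$ be the numbers of features that $Q$ fixes to one and to zero, respectively.

Every data point with $x_i=1$ and $x_j=0$ lies at a vertex. So at a regular node, all points and sites take values in $\{0,1\}$ on $F$. Define the \emph{imbalance} of $u$ as the function
\[
\Delta_u(\by)=|\{\bx\in\cX_u:\bx|_F=\by\}|-N\cdot|\{\bc\in S_u:\bc|_F=\by\}|,\qquad\by\in\{0,1\}^F .
\]
Let $\delta_{\zero}$ and $\delta_{\one}$ be the unit masses at the all-zeros and all-ones vectors. Let $\pi$ be the product distribution in which each free feature equals one with probability $5/6$. We say that a regular node $u$ has \emph{state $(g,m)$} if $g$ and $m$ are integer multiples of $5^d6^h$ and
\[
\Delta_u=-g\,\delta_{\zero}+m\,\pi+(g-m)\,\delta_{\one}.
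\]
For such a node, define the \emph{flow} and the \emph{supply} as
\begin{equation}\label{eq:fw}
f=g-m/6\qquad\text{and}\qquad w=U(b)\cdot5^{a+1}6^{h-1}.
\end{equation}

\begin{claim}\label{clm:start}
The node $u_0$ is regular, with $a=b=1$, $h=d-2$, state $(G,0)$, and supply $G$.
\end{claim}

\begin{proof}
By Claim~\ref{clm:leaves}, $S_v$ is the set of sites with $c_i\ge t/M$, for some $1\le t\le M$. The set $\cX_v$ consists of the $N|S_v|$ highest data points in feature $i$. The clusters of $S_v$ consist of all points with $x_i\ge t/M$, together with the $G$ stragglers on lower edge $i$ at $x_i=(t-\frac12)/M$. By (T3), $\cX_v$ is obtained from these clusters by replacing those stragglers with the $G$ tied stragglers on upper edge $i$.

Next, $S_{u_0}=\{\bc\in S_v:c_j\le t'/M\}$ for some $0\le t'<M$. This set satisfies (R1) with $F=[d]\setminus\{i,j\}$. The points of $\cX_v$ with $x_j<(t'+1)/M$ are exactly the clusters of $S_{u_0}$, minus the $G$ lost stragglers on lower edge $i$. So $u_0$ also receives the next $G$ points of $\cX_v$ in feature $j$. If $t'+1<M$, these lie at a site on upper edge $j$, since $\cX_v$ has no points on lower edge $j$. If $t'+1=M$, then by (T1) and $U(0)=0$ they form block $0$ of feature $j$, which lies at $\one$.

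In both cases, $\cX_{u_0}$ consists of the clusters of $S_{u_0}$, minus $G$ stragglers on lower edge $i$, plus $G$ points with $x_j>0$ on upper edge $j$. The added points are not $\ell$-marked for any $\ell\in F$, so (R3) holds. Counting the stragglers owned by $\be^i$ and by $\one-\be^j$, there are $N|A|$ points with $x_i<1$ and $N|B|+2G$ points with $x_j>0$. They lie on the required edges, so (R2) holds. The lost points are zero on $F$ and the added points are one on $F$, so $\Delta_{u_0}=G(\delta_{\one}-\delta_{\zero})$. Finally, $G$ is a multiple of $5^d6^{d-2}$, and $U(1)\cdot5^26^{d-3}=G$.
\end{proof}

A cut at a regular node is \emph{active} if its feature lies in $F$, and \emph{idle} otherwise. The next two claims show that idle cuts change nothing and that all active cuts have the same effect.

\begin{claim}\label{clm:idle}
After an idle cut, one child is regular with the same subcube and the same imbalance.
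\end{claim}

\begin{proof}
By (R1) and Claim~\ref{clm:leaves}, the cut is on feature $i$ or $j$. A cut on $i$ sends some $s$ sites of $A$ to the left, along with the $sN$ lowest points. By (R2), these points have $x_i<1$ and lie on lower edge $i$. The removed sites and points are all zero on $F$. Hence the right child satisfies (R1)--(R3) and has the same imbalance. A cut on $j$ likewise sends $s$ sites of $B$ and $sN$ points with $x_j>0$ to the right. These are all one on $F$, and we take the left child.
\end{proof}

\begin{claim}\label{clm:rule}
Suppose that a regular node has state $(g,m)$ with $0<|f|\le G$, and that its cut is active. Then both children are regular with $h-1$ free features. The value of $b$ increases by one on the left, and the value of $a$ increases by one on the right. With $q=\min(w,f)$, the states are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
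& left child & right child\\
\hline
$f>0$ & $(g,\ m/6+q)$ & $(0,\ 5m/6-q)$\\
$f<0$ & $(m/6,\ m/6)$ & $(f,\ 5m/6)$
\end{tabular}
\end{center}
Moreover, the node contains at least $|f|$ errors.
\end{claim}

\begin{proof}
Let the cut be on $\ell\in F$. By Claim~\ref{clm:leaves}, the sites with $c_\ell=0$ go left and those with $c_\ell=1$ go right. Let $Q_0$ and $Q_1$ be the corresponding halves of $Q$. If the points were divided in the same way, then the imbalances on $F\setminus\{\ell\}$ would be
\begin{equation}\label{eq:naive}
-g\,\delta_{\zero}+\tfrac m6\,\pi\quad\text{on the left},\qquad\tfrac{5m}6\,\pi+(g-m)\,\delta_{\one}\quad\text{on the right}.
\end{equation}
These have total mass $-f$ and $f$, while each child must have total imbalance zero. So if $f>0$, the $f$ lowest points with $x_\ell=1$ go left. If $f<0$, the $|f|$ highest points with $x_\ell=0$ go right. In either case the crossing points are errors.

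Suppose that $f>0$. By (R3), the rounds and blocks are present only at the vertices of $Q_1$. Every vertex of $Q_1$ has at least $b$ zeros, and only its top corner has exactly $b$. By (T1), the lowest points with $x_\ell=1$ are therefore $U(b)$ rounds restricted to $Q_1$, followed by $G$ points at the top corner. A restricted round has $\sum_{\bc\in Q_1}5^{|\bc|}=5^{a+1}6^{h-1}$ points, distributed exactly as $\pi$ on $F\setminus\{\ell\}$. Together these rounds have $w$ points. Both $f$ and $w$ are multiples of $5^d6^{h-1}$, so the first $q$ points form a whole number of rounds. Since $f\le G$, the crossing points contribute exactly $q\,\pi+(f-q)\,\delta_{\one}$. Adding this to the left of~\eqref{eq:naive} and subtracting it from the right gives the first row.

Suppose that $f<0$. By (R3) and (T2), the $G$ highest points with $x_\ell=0$ lie at the bottom corner of $Q_0$. Thus $|f|\,\delta_{\zero}$ passes from left to right, which gives the second row.

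All the new entries are multiples of $5^d6^{h-1}$. The children have sites $Q_0\cup A$ and $Q_1\cup B$. Only $\ell$-marked points at vertices of $Q$ have crossed, and every other point has followed its value of $x_\ell$. Hence both children satisfy (R1)--(R3).
\end{proof}

\subsection{The growth of the imbalance}\label{app:growth}

Call a regular node \emph{live} if $h\ge1$, $b\equiv1\pmod{12}$, and it has a state $(g,m)$ with
\[
0\le m\le g\qquad\text{and}\qquad w\le g\le G .
\]
By Claim~\ref{clm:start}, $u_0$ is live. We describe a descendant of a regular node by a word over $\{\mathsf L,\mathsf R\}$. The word lists the turns taken at active cuts, and at idle cuts we follow the child given by Claim~\ref{clm:idle}. A regular node with $h\ge1$ has at least two sites, so another active cut always follows.

\begin{claim}\label{clm:branch}
Let $u$ be live, with supply $w$ and $h\ge37$.
\begin{enumerate}
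\item The word $\mathsf L^{12}$ leads to a live node with supply $w/8$ and $h-12$ free features.
\item For $t\in\{1,3,\dots,11\}$ and $1\le s\le24$, the word $\mathsf L^t\mathsf R^s\mathsf L^{12-t}$ leads to a live node with supply $(5/6)^s\,w/8$ and $h-12-s$ free features.
\end{enumerate}
\end{claim}

\begin{proof}
By~\eqref{eq:fw}, a right turn multiplies the supply by $5/6$, and a left turn multiplies it by $U(b+1)/(6U(b))$. By~\eqref{eq:U}, twelve left turns together contribute a factor of $1/8$. This gives the stated supplies. The same formulas show that for $t<12$, the supply after $\mathsf L^t$ is $w$ if $t$ is even and $w/6$ if $t$ is odd.

Consider any state $(g',m')$ with $0\le m'\le g'$ and $0<g'\le G$, and let $w'$ be the supply. The flow lies in $(0,G]$, so by Claim~\ref{clm:rule} a left turn leads to the state
\begin{equation}\label{eq:left}
\big(g',\ \min(m'/6+w',\ g')\big).
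\end{equation}
Thus left turns preserve $g'$ and the inequalities $0\le m'\le g'$. This proves the first part.

For the second part, let $(g,m)$ be the state of $u$. The last turn of $\mathsf L^t$ is taken with supply $w$, because $t-1$ is even. By~\eqref{eq:left} and $g\ge w$, the state after $\mathsf L^t$ is $(g,m_0)$ with $w\le m_0\le g$. The supply there is $w/6$. The first right turn therefore leads to a state $(0,m_1)$ with
\[
G\ge m_1\ge\frac{5w}6-\frac w6=\frac{2w}3 .
\]

Now consider a state $(g',m')$ with $g'\le0<m'$ and $g'-m'=-m_1$, such as $(0,m_1)$. Its flow $g'-m'/6$ lies in $[-m_1,0)$. By the second row of Claim~\ref{clm:rule}, a right turn leads to another state of this form, with $m'$ multiplied by $5/6$. After the remaining $s-1$ right turns and one left turn, the state is $(m_2,m_2)$, where
\[
G\ge m_2=\frac16\Big(\frac56\Big)^{s-1}m_1\ge\frac2{15}\Big(\frac56\Big)^sw\ge\frac18\Big(\frac56\Big)^sw .
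\]
By~\eqref{eq:left}, the remaining left turns keep the first entry equal to $m_2$ and the second in $[0,m_2]$. The first entry is at least the final supply, so the final node is live.
\end{proof}

\begin{claim}\label{clm:growth}
Every live node $u$ satisfies $\err(u)\ge\kappa\,w\,(13/12)^h$, where $\kappa=\frac56(12/13)^{36}$.
\end{claim}

\begin{proof}
We use induction on $h$. The first active cut at or below $u$ has flow $g-m/6\ge5w/6$. Hence $\err(u)\ge5w/6$ by Claim~\ref{clm:rule}, which settles the case $h\le36$.

Let $h\ge37$. Each word in Claim~\ref{clm:branch} ends with its twelfth left turn, so none is a prefix of another. The nodes they lead to therefore hold disjoint sets of points. There are six choices of $t$, so by induction
\[
\err(u)\ge\kappa\,w\Big(\frac{13}{12}\Big)^h\cdot\frac18\Big(\frac{12}{13}\Big)^{12}\Bigg[1+6\sum_{s=1}^{24}\Big(\frac56\cdot\frac{12}{13}\Big)^s\Bigg].
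\]
The bracket equals $21-20\,(10/13)^{24}$, which exceeds $20.96$ because $1.3^{24}>500$. Since $20.96/8=2.62$ and $(13/12)^{12}<2.614$, the claim follows.
\end{proof}

Applying Claim~\ref{clm:growth} to $u_0$ and using~\eqref{eq:err}, we get $\cost_z(T)\ge\frac\kappa2\,G\,(13/12)^{d-2}$. This proves~\eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:final}

Given $k$, choose the largest $d$ for which $K\le k/3$. Then $2^d=\Theta(k/\log k)$. Call the data set of Section~\ref{app:data} the \emph{core}. Let $n=\lceil kN/(1+\epsilon)\rceil$, so that $n=k^{O(1)}$ and $\lfloor(1+\epsilon)n/k\rfloor=N$.

Add $n-KN$ points in $k-K$ \emph{padding groups} whose sizes differ by at most one. The points of a group share one position. We place the groups on the first axis, very far from the core and from each other. Their average size is
\[
\frac nk-\frac K{k-K}\Big(N-\frac nk\Big)\ \in\ \Big[\Big(1-\frac\epsilon2\Big)\frac nk,\ \frac nk\Big].
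\]
If $\epsilon=0$, every group has exactly $N$ points. If $\epsilon>0$ and $k$ is large, every group has between $(1-\epsilon)n/k$ and $N$ points. In both cases, the padding groups and the clusters of the sites form an $\epsilon$-balanced clustering of cost at most $c^*_z$. Cutting off the padding groups and then using the tree of Claim~\ref{clm:opt} gives a threshold tree with $k$ leaves and cost at most $c^*_z$.

Choose the distances so that any cluster containing a padding point and a point outside its group costs more than $2^dG$. A cheaper $k$-clustering spends at least $k-K$ clusters on the padding, and so at most $K$ on the core. By Claim~\ref{clm:opt}, $(1-o(1))c^*_z\le\cost_z(opt)\le c^*_z$. This proves the first two parts of the theorem.

Finally, let $T$ be a threshold tree with $k$ leaves of at most $N$ points each. Either $\cost_z(T)>2^dG$, or the $KN$ core points lie in at most $K$ leaves that contain no padding. In the second case there are exactly $K$ such leaves, with $N$ points each. Discard the padding, and contract every cut that no longer separates any points. The result is a balanced threshold tree for the core, of no greater cost. So~\eqref{eq:goal} holds in both cases, and
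\[
\frac{\cost_1(T)}{\cost_1(opt)}\ge\Omega\Big(\frac{(13/12)^d}{d}\Big),\qquad
\frac{\cost_2(T)}{\cost_2(opt)}\ge\Omega\Big(\frac{2^d\,(13/12)^d}{d}\Big).
\]
Since $2^d=\Theta(k/\log k)$ and $\log_2(13/12)>0.115>1/9$, these ratios are $\Omega(k^{1/9})$ and $\Omega(k^{10/9})$. A sufficiently small perturbation realizing (T1)--(T4) puts the data set in general position and preserves all three parts. \qed

\end{document}
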